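\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{setup}{Problem Setting}

\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\ci}{c_{\infty}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Optimal Convergence Rates for Doubly Entropic Wasserstein Barycenters via Accelerated Sinkhorn Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Wasserstein barycenters with an inner entropic penalty of strength $\lambda$ and an outer one of strength $\tau$. For costs bounded by $\ci$, Chizat and Va\v{s}kevi\v{c}ius showed that $t$ damped Sinkhorn iterations leave a dual gap of at most $2\ci^2/(\sigma t)$, where $\sigma=\min(\lambda,\tau)$. We give a scheme with the same cost per iteration whose gap is at most $\ci^2/(\sigma t)$ for every $t$, and at most $12\ci^2/(\sigma t^2)$ after a warm-up of order $\kappa\log\log\kappa$ iterations, where $\kappa=\ci/\sigma$. These bounds hold for arbitrary marginals and reference measures. The accelerated rate persists under total variation errors in the updates. Up to an exponentially large horizon, it is optimal among deterministic methods that access the cost by integrating against the Gibbs kernel, whereas the rate $1/t$ is tight for the damped scheme.
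\end{abstract}

\section{Introduction}

Wasserstein barycenters \cite{AC} average probability measures by moving mass, and therefore respect the geometry of the space on which the measures live. In practice they are usually computed with an entropic penalty, which makes Sinkhorn-type iterations available \cite{CD,BCCNP}. Given a cost $c$ with values in $[0,\ci]$, the entropic transport cost is
\[
T_\lambda(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma+\lambda\KL(\gamma,\mu\otimes\nu),
\]
where $\Pi(\mu,\nu)$ is the set of couplings. The $(\lambda,\tau)$-barycenter $\mu_{\lambda,\tau}$ of $\nu^1,\dots,\nu^k$, with weights $w_j$ and reference measure $\piref$, solves
\begin{equation}\label{eq:primal}
\min_\mu\ \sum_{j=1}^k w_jT_\lambda(\mu,\nu^j)+\tau\KL(\mu,\piref).
\end{equation}
This family was studied by Chizat \cite{Chizat}. It contains the classical entropic barycenter ($\tau=\lambda$) and a debiased one ($\tau=\lambda/2$). Throughout, we write
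\[
\sigma=\min(\lambda,\tau),\qquad \kappa=\ci/\sigma .
\]
Chizat and Va\v{s}kevi\v{c}ius \cite[Theorem 1]{CV} proved that damped Sinkhorn iterations solve the dual of \eqref{eq:primal} at the rate $2\ci^2/(\sigma t)$. Their bound does not involve the dimension, the number of marginals or the sizes of the supports. We ask for the best rate that has this property.

Existing faster methods for barycenters do not have it. For $\tau=\lambda$ and finite supports, the accelerated methods of \cite{Kroshnin,Guminov,Lin} have iteration bounds that grow polynomially with the support size. For general $(\lambda,\tau)$ and finite supports, the Newton method of Pan et al.\ \cite{Pan} converges quadratically near the solution, but their bound on the time needed to get there is exponential in $1/\lambda$. The robust rates of Peyr\'e \cite{Peyre} for iterative Bregman projections are of order $1/t$.

More is known for transport between two fixed marginals. There, Sinkhorn's algorithm has good exponential rates under structural assumptions on the cost and the marginals \cite{CDV}. Chen and Xu \cite{ChenXu} add momentum and obtain instance-dependent linear rates, as well as a $1/t^2$ rate conditional on a bound on the number of restarts. See also \cite{Podlipnova} for accelerated block methods for entropic linear programs. The result closest to ours is due to Allen-Zhu, Li, Oliveira and Wigderson \cite[Theorem 4.12]{ALOW}. For matrix scaling with normalized marginals and log-scalings bounded by $\kappa$, they reach the gap $O(\kappa^2/t^2)$ after a restarted warm-up of $O(\kappa\log\kappa)$ iterations. We obtain this rate for all $(\lambda,\tau)$-barycenters of general measures, with a warm-up that is shorter even in the two-marginal case, and we prove that the rate is optimal.

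\subsection{Contributions}

Section~\ref{sec:background} recalls the dual problem. Sections~\ref{sec:exact} and~\ref{sec:inexact} treat the exact and approximate schemes, and Section~\ref{sec:lower} contains the lower bounds. Our results are as follows.
\begin{enumerate}
\item The main result, Theorem~\ref{thm:main}, gives the rate $12\ci^2/(\sigma t^2)$ for Algorithm~\ref{alg} under the assumptions of \cite[Theorem 1]{CV}. For large $\kappa$, the number of iterations needed for accuracy $\varepsilon$ drops from $O(\ci^2/(\sigma\varepsilon))$ to
\[
O\big(\ci/\sqrt{\sigma\varepsilon}+\kappa\log\log\kappa\big).
\]
Any fixed fraction of $\ci$ is reached in $O(\kappa/\log\kappa)$ iterations, while the bound of \cite{CV} still exceeds $\ci$.
\item Theorem~\ref{thm:inexact} shows that errors in the updates do not accumulate. It needs only one of the four oracle conditions of \cite{CV}. For discrete marginals, this reduces the number of Monte Carlo samples per iteration from order $\varepsilon^{-8}$ to order $\varepsilon^{-2}$.
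\item Theorem~\ref{thm:lower} shows that both the rate $\ci^2/(\sigma t^2)$ and the count $\kappa/\log\kappa$ are optimal for deterministic kernel methods, up to universal constants. It also shows that the bound of \cite{CV} is tight for their algorithm, so a change of algorithm is necessary.
\end{enumerate}

\section{Background and Notation}\label{sec:background}

Let $\X\subset\mathbb R^d$ be compact and convex, and let $c:\X\times\X\to[0,\ci]$ be Borel, with $\ci>0$. We fix probability measures $\nu^1,\dots,\nu^k,\piref$ on $\X$ and positive weights $w_j$ of total mass one. A dual variable is a tuple $\psi=(\psi^1,\dots,\psi^k)$ of bounded Borel functions. Operations on tuples are pointwise, and
\[
\av{f}=\sum_{j=1}^k w_j\int f^j\,d\nu^j,\qquad \|f\|_p=\av{|f|^p}^{1/p}.
\]
Thus $\av{\cdot}$ is an expectation on $\{1,\dots,k\}\times\X$. The oscillation of a function is its supremum minus its infimum. We write $[x]_L=\max(-L,\min(x,L))$, $\log_+=\max(\log,0)$ and $\kl(r,s)=r\log(r/s)-r+s$.

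\subsection{Entropic Optimal Transport}

A dual variable defines potentials and conditional probability measures
\[
\phi^j_\psi(x)=-\lambda\log\int e^{(\psi^j(y)-c(x,y))/\lambda}\nu^j(dy),\qquad
\rho^j_{\psi,x}(dy)=e^{(\phi^j_\psi(x)+\psi^j(y)-c(x,y))/\lambda}\nu^j(dy).
\]
By entropic duality, every probability measure $\mu$ satisfies
\begin{equation}\label{eq:weak}
T_\lambda(\mu,\nu^j)\ge\int\phi^j_\psi\,d\mu+\int\psi^j\,d\nu^j,
\quad\text{with equality if }\int\rho^j_{\psi,x}\,\mu(dx)=\nu^j .
\end{equation}

\subsection{Doubly Regularized Entropic Barycenters}

Let $V_\psi=\sum_jw_j\phi^j_\psi$ and $Z_\psi=\int e^{-V_\psi/\tau}d\piref$. The dual objective of \cite{Chizat,CV} and the barycenter associated with $\psi$ are
\[
E(\psi)=\av{\psi}-\tau\log Z_\psi,\qquad \mu_\psi=Z_\psi^{-1}e^{-V_\psi/\tau}\piref .
\]
Adding a constant to a component of $\psi$ does not change $E$. We set $\gap(\psi)=\sup E-E(\psi)$. The marginal $\nu^j_\psi=\int\rho^j_{\psi,x}\,\mu_\psi(dx)$ has density
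\begin{equation}\label{eq:r}
r^j_\psi(y)=\frac{d\nu^j_\psi}{d\nu^j}(y)=\int e^{(\phi^j_\psi(x)+\psi^j(y)-c(x,y))/\lambda}\mu_\psi(dx),
\end{equation}
which is bounded away from zero and infinity. By \eqref{eq:weak} and the Gibbs variational principle, $E(\psi)$ is a lower bound for \eqref{eq:primal}. If $r_\psi=1$, this bound is attained at $\mu_\psi$, so that $\mu_\psi=\mu_{\lambda,\tau}$.

In this notation, the damped Sinkhorn scheme of \cite{CV} starts at zero and repeats the step $\psi\mapsto\psi-\sigma\log r_\psi$.

\section{Accelerated Sinkhorn Scheme}\label{sec:exact}

This section presents Algorithm~\ref{alg} and its guarantee, Theorem~\ref{thm:main}. We begin with two lemmas, proved in Appendix~\ref{app:lemmas}. They are the only properties of $E$ that the analysis uses.

\begin{lemma}\label{lem:curv}
For all dual variables $\psi,\psi'$,
\begin{align*}
E(\psi)+\av{(1-r_\psi)(\psi'-\psi)}-E(\psi')
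&=\tau\KL(\mu_\psi,\mu_{\psi'})+\lambda\sum_jw_j\int\KL(\rho^j_{\psi,x},\rho^j_{\psi',x})\,\mu_\psi(dx)\\
&\ge\sigma\av{\kl(r_\psi,r_{\psi'})}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:max}
The function $E$ has a maximizer $\psi^*$ with $|\psi^*|\le\ci/2$ and $r_{\psi^*}=1$ almost everywhere. Moreover, $\gap(0)\le\sigma\min(\kappa,\kappa^2/8)$.
\end{lemma}

For two marginals, the inequality in Lemma~\ref{lem:curv} is the relative smoothness behind the mirror descent view of Sinkhorn's algorithm \cite{Leger,AKL,ChenXu}. Taking $\psi=\psi^*$ in the identity recovers \cite[Lemma 1]{CV}, namely
\[
\KL(\mu_{\lambda,\tau},\mu_{\psi'})\le\gap(\psi')/\tau .
\]
All our upper bounds on the gap therefore transfer to the barycenter itself.

The gradient of $E$ for the norm $\|\cdot\|_2$ is $1-r_\psi$. In this norm $\psi^*$ lies within $\ci/2$ of the origin, which suggests Nesterov's method \cite{Nesterov}. The difficulty is that the curvature of $E$ scales with $r_\psi/\sigma$, and $r_\psi$ can be exponentially large in $\ci/\lambda$.

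We borrow two devices. As in \cite{ALOW}, the auxiliary sequence is projected onto a box, in a norm weighted by the marginals. As in the optimized gradient method \cite{DT,KF}, the analysis keeps the curvature terms between consecutive query points. What makes them work together here is to replace the Sinkhorn direction $\log r_\psi$ by its linearization $r_\psi-1$. The reason is the identity
\[
\kl(r,s)+(r-1)(s-1)=\kl(r,1)+r\,\kl(1,s)\ \ge\ \kl(r,1).
\]
The left side is the gain of a linearized step from a point with density $s$ to a point with density $r$. The right side grows like $r\log r$, whatever $s$ is. This superlinear gain permits averaging weights as large as $(\log\kappa)/\kappa$, where \cite{ALOW} needs weights $O(1/\kappa)$.

\begin{algorithm}[ht]
\caption{Accelerated Sinkhorn Scheme}\label{alg}
\KwIn{the data of problem \eqref{eq:primal}, the bound $\ci$ and a number of iterations $T$.}
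\begin{enumerate}
\item Set $q_0=\min(\kappa,\sqrt{2\kappa})$, $\psi_0=z_0=0$ and $r_0=r_{\psi_0}$.
\item For $t=1,\dots,T$ do
\begin{enumerate}
\item find $\theta_t\in(0,1)$ and $q_t$ with $q_t=e^{\kappa\theta_t/2}-1$ and $q_t^2=(1-\theta_t)q_{t-1}^2$;
\item $\psi_t\leftarrow(1-\theta_t)\big(\psi_{t-1}-\sigma[r_{t-1}-1]_{\kappa\theta_t}\big)+\theta_tz_{t-1}$;
\item $r_t\leftarrow r_{\psi_t}$, computed by \eqref{eq:r};
\item $z_t\leftarrow\Big[z_{t-1}-\dfrac{\ci\kappa\theta_t}{4q_t^2}(r_t-1)\Big]_{\ci/2}$.
\end{enumerate}
\item Return $\psi_T$ and $\mu_{\psi_T}$.
\end{enumerate}
\end{algorithm}

Step (a) has exactly one solution, since on $[0,1]$ the function $(e^{\kappa\theta/2}-1)^2$ increases from zero while $(1-\theta)q_{t-1}^2$ decreases to zero. These scalars depend only on $\kappa$ and can be tabulated. Like the damped scheme, the algorithm evaluates \eqref{eq:r} once per iteration. It uses no restarts and no line search.

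\begin{theorem}\label{thm:main}
Fix any $\lambda,\tau>0$, marginals, weights and reference measure. The iterates of Algorithm~\ref{alg} satisfy $\gap(\psi_t)\le\sigma q_t^2$, and the following bounds hold.
\begin{enumerate}
\item For every $t\ge1$, $\ \sigma q_t^2\le\ci^2/(\sigma t)$.
\item For every $\varepsilon>0$, we have $\sigma q_t^2\le\varepsilon$ whenever
\[
t\ge N(\varepsilon):=(\kappa+1)\log_+\frac{\log(1+\sqrt{2\kappa})}{\log(1+\sqrt{\varepsilon/\sigma})}+\frac{\kappa}{\log(1+\sqrt{\varepsilon/\sigma})}.
\]
\item For every $t\ge t_\star:=2\kappa+2(\kappa+1)\log_+\log(1+\sqrt{2\kappa})$,
\[
\gap(\psi_t)\le\sigma q_t^2\le\frac{12\,\ci^2}{\min(\lambda,\tau)}\,\frac1{t^2}.
\]
\end{enumerate}
\end{theorem}

For fixed $a\in(0,1)$, the ratio inside $\log_+$ in $N(a\ci)$ is $1+O(1/\log\kappa)$, so $N(a\ci)=O(\kappa/\log\kappa)$. The proof also applies when $\tau=\infty$, that is, with $\mu_\psi=\piref$ and $E(\psi)=\av\psi+\int V_\psi\,d\piref$. For $k=1$ this is entropic transport between two marginals, where $t_\star$ improves on the $\kappa\log\kappa$ warm-up of \cite{ALOW}.

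The core of the argument is the next proposition, proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:lyap}
Along Algorithm~\ref{alg}, the following quantity is non-increasing:
\[
W_t=\frac{\gap(\psi_t)}{\sigma q_t^2}+\frac{2\|z_t-\psi^*\|_2^2}{\ci^2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:max}, both terms of $W_0$ are at most $1/2$. Hence $W_t\le1$ and $\gap(\psi_t)\le\sigma q_t^2$. It remains to study the decreasing sequence $q_t$. Put $b_t=\log(1+q_t)$, so that $\theta_t=2b_t/\kappa$ for $t\ge1$.

\emph{Part 1.} Since $\log(1+q)/q^2$ is decreasing, for $i\ge1$ we have
\begin{equation}\label{eq:telescope}
\frac1{q_i^2}-\frac1{q_{i-1}^2}=\frac{\theta_i}{q_i^2}\ge\frac{2b_0}{\kappa q_0^2}\ge\frac{\log3}{\kappa^2}.
\end{equation}
For $\kappa\ge2$, the last step uses $q_0=\sqrt{2\kappa}\ge2$. For $\kappa\le2$, it uses $q_0=\kappa$ and $\log(1+\kappa)\ge\frac\kappa2\log3$. Summing gives $q_t^2\le\kappa^2/t$.

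\emph{Part 2.} We have $\log(q_{i-1}/q_i)=-\frac12\log(1-\theta_i)\ge b_i/\kappa$. Therefore
\[
\kappa\int_{q_i}^{q_{i-1}}\frac{dq}{q\log(1+q)}\ge\frac{b_i}{b_{i-1}}\ge1-\log\frac{b_{i-1}}{b_i}.
\]
Sum over $i\le t$ and substitute $b=\log(1+q)$. Using $1/(1-e^{-b})\le1+1/b$, we get
\[
t\le\log\frac{b_0}{b_t}+\kappa\int_{b_t}^{b_0}\frac{db}{b(1-e^{-b})}\le(\kappa+1)\log\frac{b_0}{b_t}+\frac\kappa{b_t}.
\]
If $\sigma q_t^2>\varepsilon$, the right side is strictly smaller than $N(\varepsilon)$.

\emph{Part 3.} Note that $t_\star/2=N((e-1)^2\sigma)$. For $i\ge t_\star/2$, part 2 gives $q_i\le e-1$, and hence
\[
\frac1{q_i}-\frac1{q_{i-1}}=\frac{1-\sqrt{1-\theta_i}}{q_i}\ge\frac{b_i}{\kappa q_i}\ge\frac1{(e-1)\kappa}.
\]
If $t\ge t_\star$, the interval $[t_\star/2,t]$ contains at least $t/2$ integers. Thus $q_t\le2(e-1)\kappa/t$, and $4(e-1)^2<12$.
\end{proof}

\section{Approximate Accelerated Sinkhorn Scheme}\label{sec:inexact}

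When $\piref$ is continuous, the integral \eqref{eq:r} has to be estimated. The oracle of \cite[Definition 1]{CV} must satisfy four conditions: strict positivity, a total variation bound, a bound on an inverse density ratio and an oscillation bound. Algorithm~\ref{alg} takes no logarithm of a density and clips its steps, so the total variation bound suffices, even in expectation.

\begin{definition}[Total Variation Oracle]\label{def:oracle}
An $\varepsilon$-accurate oracle receives $\psi$ and returns a possibly random tuple $\hat r\ge0$ such that, conditionally on the past, $\mathbf E\|\hat r-r_\psi\|_1\le\varepsilon/\ci$.
\end{definition}

\begin{theorem}\label{thm:inexact}
Run Algorithm~\ref{alg} with each $r_t$, $t\ge0$, replaced by the answer of an $\varepsilon$-accurate oracle at $\psi_t$. Then, for every $t\ge t_\star$,
\[
\mathbf E\,\gap(\psi_t)\le65\varepsilon+\frac{12\,\ci^2}{\min(\lambda,\tau)}\,\frac1{t^2}.
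\]
\end{theorem}

The proof is in Appendix~\ref{app:inexact}. The bound holds at all times after $t_\star$, while \cite[Theorem 2]{CV} applies until the gap first drops to $2\varepsilon$. For smooth objectives, d'Aspremont \cite{dA} observed that a bounded domain keeps gradient errors from accumulating in an accelerated method.

\subsection{Implementing the Total Variation Oracle}

Suppose that $\nu^j$ has $m_j$ atoms, and let $\bar m=\sum_jw_jm_j$. Let $X_1,\dots,X_n$ be independent samples from a measure $\mu'$ such that $|\mu'-\mu_\psi|(\X)\le\varepsilon_\mu$. Samplers of this kind are discussed in \cite[Section 4.1]{CV}. Set $\hat\nu^j=\frac1n\sum_i\rho^j_{\psi,X_i}$ and $\hat r^j=d\hat\nu^j/d\nu^j$.

\begin{lemma}\label{lem:sample}
We have $\mathbf E\|\hat r-r_\psi\|_1\le\varepsilon_\mu+\sqrt{\bar m/n}$.
\end{lemma}

\begin{proof}
Markov kernels contract total variation, so $\sum_y|\mathbf E\hat\nu^j(y)-\nu^j_\psi(y)|\le\varepsilon_\mu$. Each $\hat\nu^j(y)$ is an average of $n$ independent variables in $[0,1]$, so its variance is at most $\mathbf E\hat\nu^j(y)/n$. By the Cauchy--Schwarz inequality, the standard deviations sum to at most $\sqrt{m_j/n}$. Finally, $\sum_jw_j\sqrt{m_j}\le\sqrt{\bar m}$.
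\end{proof}

Thus $\varepsilon_\mu=\varepsilon/(2\ci)$ and $n\ge4\bar m(\ci/\varepsilon)^2$ give an $\varepsilon$-accurate oracle. In comparison, the high-probability guarantee of \cite[Lemma 2]{CV} calls for $\varepsilon_\mu$ of order $(\varepsilon/\ci)^4/\max_jm_j$ and, up to a logarithm, $n$ of order $(\ci/\varepsilon)^8\max_jm_j^2$.

\section{Lower Bounds}\label{sec:lower}

Sinkhorn-type algorithms see the cost only through integrals against $e^{-c/\lambda}$. We show that Theorem~\ref{thm:main} is optimal in this model, already for two fixed uniform marginals.

\begin{setup}\label{setup}
Let $\X=[0,2]$, $k=2$ and $w_1=w_2=1/2$. Let $\piref,\nu^1,\nu^2$ be uniform on $\X$, $\mathcal Y^1=[0,1)$ and $\mathcal Y^2=[1,2]$, respectively. A \emph{$t$-round kernel method} is a deterministic procedure that knows these data and $\lambda,\tau,\ci$, but not $c$. In each round it adaptively chooses finitely many bounded Borel functions $f$. For each of them it receives the functions
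\[
x\mapsto\int e^{-c(x,y)/\lambda}f(y)\,\nu^j(dy)\quad(j=1,2),\qquad y\mapsto\int e^{-c(x,y)/\lambda}f(x)\,\piref(dx).
\]
After $t$ rounds it outputs a dual variable. All other computation is free.
\end{setup}

Evaluating $r_\psi$ takes two rounds, so the iterate $\psi_t$ of Algorithm~\ref{alg} is the output of a $2t$-round method.

\begin{theorem}\label{thm:lower}
There is a universal constant $\kappa_0$ with the following property. In Problem Setting~\ref{setup}, let $t\ge1$ be an integer such that $32\max(t,\kappa)\le e^{\ci/(8\lambda)}$. Consider Borel costs with values in $[0,\ci]$.
\begin{enumerate}
\item If $t\ge\kappa$, then for every $t$-round kernel method there is a cost for which its output satisfies
\[
\gap(\psi)\ge\frac{\ci^2}{1600\,\sigma(t+2)^2}.
\]
\item If $\kappa\ge\kappa_0$ and $t\le\kappa/(20\log\kappa)$, then for every $t$-round kernel method there is a cost for which its output satisfies $\gap(\psi)\ge\ci/30$.
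\item If $t\ge\kappa^2$, then there is a cost for which the $t$-th damped Sinkhorn iterate has gap at least $\ci^2/(3\cdot10^6\,\sigma t)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part 1 matches the rate of Theorem~\ref{thm:main}, including its dependence on $\min(\lambda,\tau)$, whichever parameter is smaller. Part 2 matches $N(\ci/30)$. It also shows that some warm-up is unavoidable: no kernel method satisfies a bound $O(\ci^2/(\sigma t^2))$ for all $t$. Part 3 matches \cite[Theorem 1]{CV}.

\section{Conclusion}

We accelerated the computation of doubly entropic barycenters from the rate $1/t$ to the rate $1/t^2$, with no further assumption and no dependence on the supports. For deterministic kernel methods, and within the horizon of Theorem~\ref{thm:lower}, the scheme is optimal up to constants both at accuracy $\ci/30$ and after the warm-up.

We have not determined the optimal error for $t$ between $\kappa/\log\kappa$ and $\kappa\log\log\kappa$. In particular, we do not know whether the factor $\log\log\kappa$ is needed. Our lower bounds use discontinuous costs and concern deterministic methods, so they leave room for faster algorithms that exploit a regular cost or randomization.

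\begin{thebibliography}{99}\small
\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43(2), 2011.
\bibitem{ALOW} Z.~Allen-Zhu, Y.~Li, R.~Oliveira and A.~Wigderson. Much faster algorithms for matrix scaling. \emph{FOCS}, 2017. arXiv:1704.02315.
\bibitem{AKL} P.-C.~Aubin-Frankowski, A.~Korba and F.~L\'eger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. \emph{NeurIPS}, 2022.
\bibitem{BCCNP} J.-D.~Benamou, G.~Carlier, M.~Cuturi, L.~Nenna and G.~Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}, 37(2), 2015.
\bibitem{ChenXu} L.~Chen and Z.~Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267, 2026.
\bibitem{Chizat} L.~Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844, 2023.
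\bibitem{CDV} L.~Chizat, A.~Delalande and T.~Va\v{s}kevi\v{c}ius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv preprint, 2024.
\bibitem{CV} L.~Chizat and T.~Va\v{s}kevi\v{c}ius. Computational guarantees for doubly entropic Wasserstein barycenters via damped Sinkhorn iterations. arXiv:2307.13370, 2023.
\bibitem{CD} M.~Cuturi and A.~Doucet. Fast computation of Wasserstein barycenters. \emph{ICML}, 2014.
\bibitem{dA} A.~d'Aspremont. Smooth optimization with approximate gradient. \emph{SIAM J. Optim.}, 19(3), 2008.
\bibitem{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145, 2014.
\bibitem{Guminov} S.~Guminov, P.~Dvurechensky, N.~Tupitsa and A.~Gasnikov. On a combination of alternating minimization and Nesterov's momentum. \emph{ICML}, 2021.
\bibitem{KF} D.~Kim and J.~Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.}, 159, 2016.
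\bibitem{Kroshnin} A.~Kroshnin, N.~Tupitsa, D.~Dvinskikh, P.~Dvurechensky, A.~Gasnikov and C.~Uribe. On the complexity of approximating Wasserstein barycenters. \emph{ICML}, 2019.
\bibitem{KMW} F.~Kuhn, T.~Moscibroda and R.~Wattenhofer. Local computation: lower and upper bounds. \emph{J. ACM}, 63(2), 2016.
\bibitem{Leger} F.~L\'eger. A gradient descent perspective on Sinkhorn. \emph{Appl. Math. Optim.}, 84, 2021.
\bibitem{Lin} T.~Lin, N.~Ho, X.~Chen, M.~Cuturi and M.~Jordan. Fixed-support Wasserstein barycenters: computational hardness and fast algorithm. \emph{NeurIPS}, 2020.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{Pan} J.~Pan, S.~Dai, L.~Yang, Y.~Wang, J.~Li and M.~Yan. Newton method for fixed-support doubly entropic Wasserstein barycenter. arXiv:2607.29109, 2026.
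\bibitem{Peyre} G.~Peyr\'e. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.
\bibitem{Podlipnova} I.~Podlipnova, M.~Mashtaler, A.~Agafonov, Y.~Dorn and A.~Gasnikov. Smooth or separable? Sparse block acceleration for entropy-regularized linear programs. arXiv:2609.32558, 2026.
\bibitem{Rudin} W.~Rudin. \emph{Functional Analysis}, 2nd edition. McGraw-Hill, 1991.
\end{thebibliography}

\appendix

\section{Proof of Lemmas~\ref{lem:curv} and~\ref{lem:max}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
The definitions give
\begin{align*}
\tau\KL(\mu_\psi,\mu_{\psi'})&=\int(V_{\psi'}-V_\psi)\,d\mu_\psi+\tau\log\frac{Z_{\psi'}}{Z_\psi},\\
\lambda\sum_jw_j\int\KL(\rho^j_{\psi,x},\rho^j_{\psi',x})\,\mu_\psi(dx)&=\int(V_\psi-V_{\psi'})\,d\mu_\psi+\av{r_\psi(\psi-\psi')}.
\end{align*}
Their sum is the claimed identity. By the chain rule and data processing, for each $j$,
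\[
\KL(\mu_\psi,\mu_{\psi'})+\int\KL(\rho^j_{\psi,x},\rho^j_{\psi',x})\,\mu_\psi(dx)\ge\KL(\nu^j_\psi,\nu^j_{\psi'})=\int\kl(r^j_\psi,r^j_{\psi'})\,d\nu^j .
\]
Multiplying by $\sigma w_j$ and summing proves the inequality.
\end{proof}

We record a consequence. Let $\psi^+=\psi-\sigma\log r_\psi$. Lemma~\ref{lem:curv} for the pair $(\psi^+,\psi)$ gives
\begin{equation}\label{eq:ascent}
E(\psi^+)-E(\psi)\ge\sigma\av{r_{\psi^+}\log r_{\psi^+}-\log r_\psi}\ge\sigma\av{-\log r_\psi}=\sigma\av{\kl(1,r_\psi)},
\end{equation}
which is \cite[Proposition 1]{CV}.

\begin{proof}[Proof of Lemma~\ref{lem:max}]
The set $B=\{|\psi|\le\ci/2\}$ is convex, closed and bounded for $\|\cdot\|_2$. The function $E$ is norm-continuous on $B$ and, by Lemma~\ref{lem:curv}, concave. It is therefore weakly upper semicontinuous and attains its maximum over $B$ at some $\psi^*$.

By \eqref{eq:r}, each component of $\psi^*-\lambda\log r_{\psi^*}$ has oscillation at most $\ci$. The same holds for $(\psi^*)^+$, which is a convex combination of this tuple and $\psi^*$. After adding constants, $(\psi^*)^+$ thus lies in $B$, and \eqref{eq:ascent} forces $r_{\psi^*}=1$. Lemma~\ref{lem:curv} now shows that $\psi^*$ is a global maximizer.

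Finally, let $a=\|r_0-1\|_1\le2$, where $r_0$ is the density at $\psi=0$. Lemma~\ref{lem:curv} for the pair $(0,\psi^*)$ and Pinsker's inequality give
\[
\gap(0)\le a\ci/2-\sigma a^2/2\le\min\big(\ci,\ \ci^2/(8\sigma)\big).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:lyap}}\label{app:prop}

We allow errors, so that the computation also serves for Theorem~\ref{thm:inexact}. Suppose that the algorithm uses tuples $\hat r_t\ge0$ in place of $r_{\psi_t}$, and put $\zeta_t=\|\hat r_t-r_{\psi_t}\|_1$. We will show that
\begin{equation}\label{eq:onestep}
W_t\le W_{t-1}+\frac{\kappa\theta_t\,\zeta_t+4(e^{\kappa\theta_t}-1)\,\zeta_{t-1}}{q_t^2}.
\end{equation}
The proposition is the case $\zeta_t=\zeta_{t-1}=0$. We need a scalar lemma, proved at the end of this appendix.

\begin{lemma}\label{lem:scalar}
Let $L,r,s>0$, $\hat s\ge0$, $|v|\le L$ and $d=[\hat s-1]_L$. Then
\begin{align}
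(r-1)(v-d)-\kl(r,s)&\le e^v-1-v+4(e^L-1)|s-\hat s|,\label{eq:s1}\\
e^v-1-v&\le2(e^{L/2}-1)^2\,v^2/L^2.\label{eq:s2}
\end{align}
\end{lemma}

Fix $t\ge1$. Write $\delta_i=\gap(\psi_i)$, $\theta=\theta_t$, $L=\kappa\theta$, $r=r_{\psi_t}$ and $s=r_{\psi_{t-1}}$. Set
\[
d=[\hat r_{t-1}-1]_L,\qquad v=L\,(z_{t-1}-z_t)/\ci .
\]
Since $|z_{t-1}|,|z_t|\le\ci/2$, we have $|v|\le L$. Step (b) of the algorithm can be written as
\[
\psi_t-(1-\theta)\psi_{t-1}-\theta\psi^*=\theta(z_t-\psi^*)+\sigma\big(v-(1-\theta)d\big).
\]
Apply Lemma~\ref{lem:curv} to the pairs $(\psi_t,\psi_{t-1})$ and $(\psi_t,\psi^*)$:
\begin{align*}
\delta_t-\delta_{t-1}&\le\av{(r-1)(\psi_t-\psi_{t-1})}-\sigma\av{\kl(r,s)},\\
\delta_t&\le\av{(r-1)(\psi_t-\psi^*)}-\sigma\av{\kl(r,1)}.
\end{align*}
Combining these with weights $1-\theta$ and $\theta$ gives $\delta_t-(1-\theta)\delta_{t-1}\le S_1+S_2$, where
\begin{align*}
S_1&=\sigma(1-\theta)\av{(r-1)(v-d)-\kl(r,s)}+\sigma\theta\av{(r-1)v-\kl(r,1)},\\
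S_2&=\theta\av{(r-1)(z_t-\psi^*)}.
\end{align*}
To bound $S_1$, use Lemma~\ref{lem:scalar} pointwise, with $\hat s=\hat r_{t-1}$ in the first term and $s=\hat s=1$ in the second. Since $e^{L/2}-1=q_t$,
\[
S_1\le\frac{2\sigma q_t^2}{\ci^2}\|z_{t-1}-z_t\|_2^2+4\sigma(e^L-1)\zeta_{t-1}.
\]
To bound $S_2$, note that step (d) is a pointwise projection onto an interval containing the value of $\psi^*$. Hence
\begin{align*}
\frac{\ci\kappa\theta}{4q_t^2}(\hat r_t-1)(z_t-\psi^*)&\le(z_{t-1}-z_t)(z_t-\psi^*)\\
&=\tfrac12\big((z_{t-1}-\psi^*)^2-(z_t-\psi^*)^2-(z_{t-1}-z_t)^2\big).
\end{align*}
Replacing $r$ by $\hat r_t$ changes $S_2$ by at most $\theta\ci\zeta_t=\sigma L\zeta_t$. Therefore
\[
S_2\le\frac{2\sigma q_t^2}{\ci^2}\Big(\|z_{t-1}-\psi^*\|_2^2-\|z_t-\psi^*\|_2^2-\|z_{t-1}-z_t\|_2^2\Big)+\sigma L\zeta_t .
\]
The terms $\|z_{t-1}-z_t\|_2^2$ cancel in $S_1+S_2$. Dividing by $\sigma q_t^2$ and using $(1-\theta)/q_t^2=1/q_{t-1}^2$ gives \eqref{eq:onestep}.\hfill$\square$

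\subsection{Proof of Lemma~\ref{lem:scalar}}

For every real $x$ we have $\sup_{r>0}\{rx-\kl(r,s)\}=s(e^x-1)$. The left side of \eqref{eq:s1} is thus at most $s(e^{v-d}-1)-v+d$, which equals
\[
\big((1+d)e^{-d}e^v-1-v\big)+(\hat s-1-d)(e^{v-d}-1)+(s-\hat s)(e^{v-d}-1).
\]
The first term is at most $e^v-1-v$, because $(1+d)e^{-d}\le1$. The second term is non-positive: if $\hat s-1>d$ then $d=L\ge v$, and if $\hat s-1<d$ then $d=-L\le v$.

For the third term, let $m=\min(L,1)$. As $\hat s\ge0$, we have $d\ge-m$, and so $-2L\le v-d\le L+m$. Moreover,
\[
1-e^{-2L}\le2(e^L-1),\qquad e^{L+m}-1=e^m(e^L-1)+(e^m-1)\le(e+1)(e^L-1).
\]
Thus $|e^{v-d}-1|\le4(e^L-1)$, which proves \eqref{eq:s1}. For \eqref{eq:s2}, compare power series:
\[
e^v-1-v\le\frac{v^2}{L^2}\sum_{n\ge2}\frac{L^n}{n!}\le\frac{v^2}{L^2}\sum_{n\ge2}(2-2^{2-n})\frac{L^n}{n!}=\frac{2v^2}{L^2}(e^{L/2}-1)^2 .
\]
This completes the proof.\hfill$\square$

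\section{Proof of Theorem~\ref{thm:inexact}}\label{app:inexact}

Let $\zeta=\varepsilon/\ci$. Inequality \eqref{eq:s2} with $v=L=\kappa\theta_i$ gives $e^{\kappa\theta_i}-1\le\kappa\theta_i+2q_i^2$. Take expectations in \eqref{eq:onestep} and sum. By $W_0\le1$ and the identity in \eqref{eq:telescope},
\[
\mathbf EW_t\le1+5\zeta\sum_{i=1}^t\Big(\frac{\kappa\theta_i}{q_i^2}+2\Big)\le1+\frac{5\zeta\kappa}{q_t^2}+10\zeta t .
\]
Hence $\mathbf E\,\gap(\psi_t)\le\sigma q_t^2+5\varepsilon+10\zeta t\,\sigma q_t^2$. For $t\ge t_\star\ge2\kappa$, Theorem~\ref{thm:main} gives $\sigma q_t^2\le12\ci^2/(\sigma t^2)$. The last term is then at most $120\varepsilon\kappa/t\le60\varepsilon$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first embed a finite scaling problem in Problem Setting~\ref{setup}. We then hide it with a resisting oracle in the sense of \cite{NY}, and finally choose two scaling problems. Put
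\[
\beta=\min(\lambda,2\tau)\in[\sigma,2\sigma],\qquad R=\ci/(2\beta)\in[\kappa/4,\kappa/2].
\]
The hypothesis implies $\ci\ge8\lambda\log32\ge27\lambda$, and therefore
\begin{equation}\label{eq:lam}
\lambda\le\ci^2/(729\lambda)\le\ci^2/(729\sigma).
\end{equation}

\subsection{Embedding a Scaling Problem}

Let $p$ be a probability vector on $I=\{1,\dots,n\}$ whose least entry satisfies $p_{\min}\ge e^{-\ci/(8\lambda)}$. Let $P$ be a row-stochastic $n\times n$ matrix, and define
\[
\Phi(g)=\sum_ip_i\big(g_i-\log(Pe^g)_i\big),\qquad g\in\mathbb R^I .
\]
Define a finite probability space $(A,\alpha)$ and row-stochastic matrices $P^1,P^2\in\mathbb R^{A\times I}$ as follows.
\begin{itemize}
\item If $\lambda\le2\tau$, let $A=I$, $\alpha=p$, $P^1=\mathrm{Id}$ and $P^2=P$.
\item If $\lambda>2\tau$, let $A=\{(i,l):P_{il}>0\}$, $\alpha_{(i,l)}=p_iP_{il}$, $(P^1u)_{(i,l)}=u_i$ and $(P^2u)_{(i,l)}=u_l$.
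\end{itemize}
For a pair $u=(u^1,u^2)$ of vectors in $\mathbb R^I$, set
\[
G(u)=\tau\log\sum_{a\in A}\alpha_a\prod_{j=1}^2\big(P^je^{u^j/\lambda}\big)_a^{\lambda/(2\tau)}.
\]
In both cases $G(u)=\tau\log\sum_ip_ie^{\Delta_i/(2\tau)}$, where $\Delta=u^1+\beta\log Pe^{u^2/\beta}$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\tfrac12\,p\cdot(u^1+u^2)-G(u)\le\tfrac\beta2\,\Phi(u^2/\beta),\quad\text{with equality if }\Delta=0 .
\end{equation}

A \emph{labelling} consists of Borel maps $\ell^0:\X\to A$ and $\ell^j:\mathcal Y^j\to I$ that push $\piref$ to $\alpha$ and $\nu^j$ to $p$. Let $\xi=e^{-\ci/\lambda}/p_{\min}<1$. Given a labelling, define the cost by
\begin{equation}\label{eq:cost}
e^{-c(x,y)/\lambda}=p_{\min}\Big((1-\xi)\frac{P^j_{ai}}{p_i}+\xi\Big),\qquad y\in\mathcal Y^j,\quad a=\ell^0(x),\quad i=\ell^j(y).
\end{equation}
The right side lies in $[e^{-\ci/\lambda},1]$, so $0\le c\le\ci$.

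For a function $f$ on one of the three labelled spaces, let $\bar f$ be the vector of its averages over the level sets of the label. For a dual variable $\psi$, define $\tilde\psi^j\in\mathbb R^I$ by
\begin{equation}\label{eq:tilde}
e^{\tilde\psi^j/\lambda}=(1-\xi)\bar f+\xi\,p\cdot\bar f,\qquad\text{where }f=e^{\psi^j/\lambda}.
\end{equation}
Then $e^{-\phi^j_\psi/\lambda}=p_{\min}(P^je^{\tilde\psi^j/\lambda})\circ\ell^0$. It follows that $E(\psi)=C+\av\psi-G(\tilde\psi)$, with $C=-\lambda\log p_{\min}$. Concavity of the logarithm gives $\int\psi^jd\nu^j\le p\cdot\tilde\psi^j$. By \eqref{eq:jensen},
\begin{equation}\label{eq:Eupper}
E(\psi)\le C+\tfrac\beta2\,\Phi(\tilde\psi^2/\beta).
\end{equation}

Now let $g^*\in\mathbb R^I$ have oscillation at most $R$. The vectors $u^2=\beta g^*$ and $u^1=-\beta\log Pe^{g^*}$ have oscillation at most $\ci/2$. For the dual variable with components $u^j\circ\ell^j$, the vectors \eqref{eq:tilde} are therefore at most
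\[
u^j+\lambda\xi e^{\ci/(2\lambda)}\le u^j+\lambda p_{\min}^3 .
\]
The function $G$ is non-decreasing, and adding one constant to both of its arguments adds that constant to $G$. The equality case of \eqref{eq:jensen} thus gives $\sup E\ge C+\frac\beta2\Phi(g^*)-\lambda p_{\min}^3$. Together with \eqref{eq:Eupper}, this shows that every dual variable $\psi$ satisfies
\begin{equation}\label{eq:gaplower}
\gap(\psi)\ge\tfrac\beta2\big(\Phi(g^*)-\Phi(\tilde\psi^2/\beta)\big)-\lambda p_{\min}^3 .
\end{equation}

\subsection{Hiding the Labelling}

Let $P^*$ be the adjoint of $P$ in $L^2(p)$. Given nonempty sets $I=H_0\supseteq H_1\supseteq\dots\supseteq H_t$, let $U_s$ be the space of vectors that are constant on $H_s$.

\begin{lemma}\label{lem:hide}
Suppose that $P$ and $P^*$ map $U_s$ into $U_{s+1}$ for all $s<t$. Then for every $t$-round kernel method there is a labelling such that its output on the cost \eqref{eq:cost} satisfies $\tilde\psi^2\in U_t$.
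\end{lemma}

\begin{proof}
Let $\mathcal I_s$ be the partition of $I$ into $H_s$ and singletons. Let $\mathcal A_s=\mathcal I_s$ if $\lambda\le2\tau$. Otherwise, let $\mathcal A_s$ be the partition of $A$ induced by $\mathcal I_s\times\mathcal I_s$. Call a vector on $I$ or $A$ \emph{$s$-measurable} if it is constant on the cells of the corresponding partition.

The maps $P^j:L^2(p)\to L^2(\alpha)$ and their adjoints send $s$-measurable vectors to $(s+1)$-measurable ones. This is immediate except for the adjoints when $\lambda>2\tau$. In that case an $s$-measurable vector on $A$ is a sum of products $u_iu'_l$ with $u,u'\in U_s$. The two adjoints send such a product to the entrywise products $u\,(Pu')$ and $u'\,(P^*u)$, which lie in $U_{s+1}$.

By \eqref{eq:cost}, the answers to a query $f$ are
\begin{equation}\label{eq:answers}
p_{\min}\big((1-\xi)P^j\bar f+\xi\,p\cdot\bar f\big)\circ\ell^0
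\qquad\text{and}\qquad
p_{\min}\big((1-\xi)(P^j)^*\bar f+\xi\,\alpha\cdot\bar f\big)\circ\ell^j,
\end{equation}
where $\bar f$ is taken on $\mathcal Y^j$ in the first formula and on $\X$ in the second.

We use Lyapunov's convexity theorem \cite[Theorem 5.5]{Rudin} in the following form. Given finitely many integrable functions on an atomless probability space, any set of positive mass can be split into finitely many pieces of prescribed positive masses so that each function has the same average on every piece as on the whole set.

The labelling is built in stages. At stage $s$, each of the three spaces is partitioned into sets indexed by the cells of $\mathcal A_s$ or $\mathcal I_s$, with the masses of those cells. Stage $0$ is trivial. When the queries of round $s+1$ arrive, we refine to stage $s+1$, preserving the averages of all functions queried so far. Every later refinement will preserve them as well.

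Consequently, for a query $f$ of round $s+1$, the final vector $\bar f$ is $s$-measurable and is already determined at stage $s$. The answers \eqref{eq:answers} are then determined at stage $s+1$, whatever the later refinements are, and we return them to the method.

When the method outputs $\psi$, we refine stage $t$ down to single labels, preserving also the averages of $e^{\psi^2/\lambda}$. All our answers are correct for the resulting cost. Being deterministic, the method outputs $\psi$ on this cost, and $\tilde\psi^2\in U_t$ by \eqref{eq:tilde}.
\end{proof}

\subsection{Proof of Parts 1 and 3}

We use an analogue of Nesterov's tridiagonal example \cite{Nesterov}. Let $p$ be uniform and $g^*_i=Ri/n$. Write $i^-=\max(i-1,1)$ and $i^+=\min(i+1,n)$. Let row $i$ of $P$ be supported on $\{i^-,i^+\}$, with $P_{il}$ proportional to $e^{-g^*_l}$ there.

The $n$ pairs $\{i^-,i^+\}$ are the edges of a cycle through all of $I$. In particular, each index lies in exactly two of them. With $h=g-g^*$, it follows that
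\begin{equation}\label{eq:cosh}
\Phi(g^*)-\Phi(g)=\frac1n\sum_i\Big(\log\frac{e^{h_{i^-}}+e^{h_{i^+}}}2-h_i\Big)=\frac1n\sum_i\log\cosh\frac{h_{i^+}-h_{i^-}}2 .
\end{equation}
We will use $0.4x^2\le\log\cosh x\le x^2/2$ for $|x|\le1$. Both choices of $n$ below satisfy $R\le n\le32t$, so $p_{\min}=1/n$ is admissible.

\paragraph{Part 1.}
Take $n=4t+8$ and $H_s=\{s+2,\dots,n-s-1\}$ for $s\ge1$. Rows $2,\dots,n-1$ of $P$ are translates of one another. For $3\le i\le n-2$, both $(Pu)_i$ and $(P^*u)_i$ are therefore convex combinations of $u_{i-1}$ and $u_{i+1}$. So Lemma~\ref{lem:hide} applies.

If $g\in U_t$, then the $n/2$ terms of the last sum in \eqref{eq:cosh} with $t+3\le i\le3t+6$ equal $\log\cosh(R/n)$. By \eqref{eq:gaplower} and \eqref{eq:lam},
\[
\gap(\psi)\ge\frac{\beta R^2}{10n^2}-\frac\lambda{n^3}\ge\frac{\ci^2}{\sigma n^2}\Big(\frac1{80}-\frac1{729n}\Big)\ge\frac{\ci^2}{100\,\sigma n^2}=\frac{\ci^2}{1600\,\sigma(t+2)^2}.
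\]

\paragraph{Part 3.}
Take $n=32\lceil\sqrt t\,\rceil$ and any labelling. Let $\psi_s$ now denote the damped Sinkhorn iterates, and let $\delta_0=\gap(0)$. Since $E(0)=C$ and $\Phi(0)=0$, \eqref{eq:Eupper} and \eqref{eq:cosh} give
\[
\delta_0\le\tfrac\beta2\Phi(g^*)\le\frac{\beta R^2}{4n^2}\le\frac{\ci^2}{16\sigma n^2}.
\]
Put $K_s=\av{-\log r_{\psi_s}}$. By \eqref{eq:ascent}, $\sigma\sum_sK_s\le\delta_0$. By Pinsker's inequality,
\[
\|\log r_{\psi_s}\|_1=K_s+2\av{\log_+r_{\psi_s}}\le K_s+\|r_{\psi_s}-1\|_1\le K_s+\sqrt{2K_s}.
\]
Sum over $s<t$, and use the Cauchy--Schwarz inequality and $\kappa\le\sqrt t\le n/32$:
\[
\|\psi_t\|_1\le\delta_0+\sqrt{2t\sigma\delta_0}\le\frac{\ci\kappa}{16n^2}+\frac{\ci\sqrt t}{\sqrt8\,n}\le\frac{\ci}{64}.
\]
The iterates depend on a point only through its label. Thus $\psi^2_t=u\circ\ell^2$ on $\mathcal Y^2$, with $\frac1n\sum_i|u_i|\le\ci/32$. There are hence indices $i\le n/4$ and $l>3n/4$ with $|u_i|+|u_l|\le\ci/8$.

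Let $g=\tilde\psi^2_t/\beta$. By \eqref{eq:tilde}, $|g_i-g_l|\le|u_i-u_l|/\beta\le R/4$. Since $g^*_l-g^*_i\ge R/2$, we get $|h_i-h_l|\ge R/4$. The absolute increments of $h$ around the cycle therefore sum to at least $R/2$. By Jensen's inequality, \eqref{eq:cosh} is at least $\log\cosh(R/(4n))\ge R^2/(40n^2)$. Finally, \eqref{eq:gaplower} and \eqref{eq:lam} give
\[
\gap(\psi_t)\ge\frac{\ci^2}{\sigma n^2}\Big(\frac1{640}-\frac1{729n}\Big)\ge\frac{\ci^2}{700\,\sigma n^2}\ge\frac{\ci^2}{3\cdot10^6\,\sigma t},
\]
where we used $32\le n\le64\sqrt t$.\hfill$\square$

\subsection{Proof of Part 2}

Here we use weights on geometrically decreasing scales, in the spirit of lower bounds for local algorithms \cite{KMW}. Let $n=\lfloor\kappa/(4\log\kappa)\rfloor$ and $\gamma=1/(4n)$. For $\kappa_0$ large enough, $n\ge t+4$ and $4n\le\kappa$. Set $p_i=\gamma$ for $i<n$ and $p_n=1-(n-1)\gamma\ge3/4$. Then $p_{\min}=\gamma\ge1/\kappa$ is admissible.

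Define a symmetric matrix $M$ by $M_{il}=\gamma^{\min(i,l)}$ if $|i-l|\ge2$ and $M_{il}=0$ if $|i-l|=1$. Choose its diagonal so that $\sum_lM_{il}p_l=D_i$, where
\[
D_1=\gamma,\qquad D_2=\dots=D_n=\gamma^2+\dots+\gamma^{n+1}\le\gamma .
\]
The off-diagonal part of this sum equals $\gamma(1-2\gamma)$ for $i=1$. It is at most $\gamma^2+\dots+\gamma^i$ for $i\ge2$, and it equals $\gamma^2+\dots+\gamma^{n-1}$ for $i=n$. Hence $M_{ii}p_i\ge\gamma^{i+1}$ for all $i$, and $M_{nn}p_n=\gamma^n+\gamma^{n+1}$. The matrix $P_{il}=M_{il}p_l/D_i$ is therefore row-stochastic, and
\begin{equation}\label{eq:Pbounds}
P_{ii}\ge\gamma^i,\qquad P_{il}\ge\gamma^l\ \text{ for }l\le i-2,\qquad P_{nn}\le\gamma^{n-2}.
\end{equation}

Let $m\ge1$. For $l\le m$ and $i\ge m+2$, the entry $P_{il}$ does not depend on $i$. So if $u$ is constant on $\{i>m\}$, then $Pu$ is constant on $\{i>m+1\}$. The same holds for $P^*$, because symmetry of $M$ gives $P^*u=D\,P(u/D)$ entrywise, and $D$ is constant on $\{i>1\}$. Thus Lemma~\ref{lem:hide} applies with $H_s=\{s+2,\dots,n\}$ for $s\ge1$.

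Let $g\in U_t$. For $i\le t+3$ we have $g_i-\log(Pe^g)_i\le-\log P_{ii}$. For $i\ge t+4$ we have $g_i=g_{t+2}$, so the same quantity is at most $-\log P_{i,t+2}$. By \eqref{eq:Pbounds},
\[
\Phi(g)\le(t+3)\log(4n).
\]
On the other hand, let $\Lambda=(n-2)\log(4n)\le\kappa/4\le R$. Take $g^*_n=\Lambda$ and $g^*_i=0$ for $i<n$. Then $(Pe^{g^*})_n\le2$ by \eqref{eq:Pbounds}, and $(Pe^{g^*})_i\le e^\Lambda$ for all $i$. Hence
\[
\Phi(g^*)\ge p_n(\Lambda-\log2)-(1-p_n)\Lambda\ge\Lambda/2-\log2 .
\]
Insert both bounds into \eqref{eq:gaplower}, and use $\lambda\le\ci$ and $t\le\kappa/(20\log\kappa)$:
\[
\frac{\gap(\psi)}{\ci}\ge\frac1{2\kappa}\Big(\frac n2-\frac{\kappa}{20\log\kappa}-5\Big)\log(4n)-\gamma^3 .
\]
The right side depends only on $\kappa$ and tends to $3/80>1/30$ as $\kappa\to\infty$. This proves part 2 for a sufficiently large universal $\kappa_0$.\hfill$\square$

\end{document}
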